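\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\spa}{sp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\len}{\mathcal H^1}

\begin{document}

\title{How large can the class of isotone projection sets be?
\thanks{{\it Key words and phrases:} convex cones, isotone projections, rectifiable sets.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed convex set is $L$-isotone if the metric projection onto it preserves the order induced by the proper cone $L\subset\R^m$. A. B. N\'emeth and S. Z. N\'emeth asked for an order with as many such sets as possible. Those with nonempty interior are determined by the set $N(L)$ of unit normals of the $L$-isotone hyperplanes. We prove, with no regularity assumption on $L$, that either they are all cylinders with a common direction, or $N(L)$ is rectifiable and has finite length. For $m\ge4$, orthants and circular cones are the only proper cones having the largest possible number, $m-2$, of independent isotone hyperplanes through each point outside the cone and its polar. For polyhedral $L$ the length of $N(L)$ is at most $\pi m(m-1)/2$, with equality exactly for orthants.
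\end{abstract}

\section{Introduction}

We work in $\R^m$ with the scalar product $\ip\cdot\cdot$ and the norm $\|\cdot\|$. For a nonempty closed convex set $D$, let $P_Dx$ be the point of $D$ nearest to $x$. Given a proper cone $L$, the set $D$ is \emph{$L$-isotone} if
\[y-x\in L\quad\Longrightarrow\quad P_Dy-P_Dx\in L .\]
On such a set, variational inequalities and regression problems can be treated by order methods. This led A. B. N\'emeth and S. Z. N\'emeth to open the paper \cite{NN} with the following question.

\medskip
{\bf Problem:} \emph{For which convenient orders is the class of isotone sets as large as possible?}
\medskip

The subject began with the description by Isac and N\'emeth \cite{IN} of the cones which are isotone for their own order. The isotone sets were later studied for particular orders: the coordinatewise one \cite{NO,NN13,NN16}, the Lorentz order \cite{NN13} and the extended Lorentz orders \cite{NZ}. The paper \cite{NN} fixes a cone $K$, lets $L$ vary, and finds cones $K$ for which no $L$ works. The recent paper \cite{N26} avoids this scarcity by weakening isotonicity to scalar monotonicity.

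By \cite{NN13}, the $L$-isotone sets with nonempty interior are determined by the set $N(L)$ of those unit vectors $u$ for which the orthogonal projection onto $u^\perp$ maps $L$ into itself. For these sets, to which we confine ourselves, the Problem asks how many such projections can share an invariant cone. Common invariant cones of finitely many matrices are studied in \cite{MP}, and iterated projections onto infinitely many lines of a plane in \cite{BGP}. We know of no earlier bound on the size of $N(L)$ for a general proper cone.

For the Lorentz cone with $m\ge3$, the set $N(L)$ is a sphere of dimension $m-2$, but all the isotone sets with interior are cylinders. For the orthant there are bounded isotone bodies, but $N(L)$ consists only of arcs. We show that these two examples mark the limits of what is possible.
\begin{enumerate}
\item If a proper cone $L$ has even one isotone set with nonempty interior which contains no line, then $N(L)$ is rectifiable and has finite length, whatever the dimension (Theorem \ref{main}). Otherwise its isotone sets with interior are all isotone for one Lorentz order.
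\item At most $m-2$ independent isotone hyperplanes pass through a point outside $L$ and its polar. For $m\ge4$ this number is attained at all such points only by orthants and circular cones (Theorem \ref{point}).
\item Among polyhedral proper cones, the orthants are the only maximizers of the length of $N(L)$ (Theorem \ref{poly}).
\end{enumerate}
The bound in the first result depends on $L$; we obtain a sharp constant only for polyhedral cones.

The difficulty in the first result is that $N(L)$ is known only to be compact. The map $P_L$ is differentiable almost everywhere, but a family of hyperplanes of infinite length may lie in a null set. We therefore differentiate inside a single isotone hyperplane. There we construct a Lipschitz map whose image has large volume for a topological reason, and we show that too many nearby isotone hyperplanes would flatten this image. The approximation by affine maps is due to Dorronsoro \cite{Do}, and the idea of playing it against the volume of an image appears in the work of Jones \cite{Jo}.

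\section{Terminology and notation}

A convex cone $L$ is \emph{proper} if it is closed, contains no line and has interior points. Its \emph{dual} is $L^*=\{y:\ip xy\ge0\ \forall x\in L\}$ and its \emph{polar} is $-L^*$. An \emph{orthant} is a cone generated by an orthonormal basis. A \emph{circular cone} is a set $\{x:\ip xa\ge\alpha\|x\|\}$ with $\|a\|=1$ and $0<\alpha<1$. For $\alpha=1/\sqrt2$ it is the \emph{Lorentz cone} with axis $a$.

Throughout, $L$ is a proper cone and ``isotone'' means $L$-isotone. A linear subspace $F$ is isotone exactly when $P_FL\subset L$. We put
\[N=N(L)=\{u:\ \|u\|=1,\ u^\perp\text{ is isotone}\},\qquad Q=P_L .\]
The set $N$ is compact and symmetric. We call $L$ \emph{cylindrical} if the linear span $\spa N$ is not $\R^m$.

The \emph{length} $\len$ is the one-dimensional Hausdorff measure. A set is \emph{rectifiable} if countably many regular $C^1$ arcs cover it up to a set of length zero. It is \emph{purely unrectifiable} if it meets each such arc in length zero. We write $|A|$ for the Lebesgue measure of $A$ in the subspace under consideration, and $B(x,t)$ for a closed ball. A set is \emph{$\delta$-separated} if its points have mutual distances at least $\delta$, and $n(E,\delta)$ is the largest size of a $\delta$-separated subset of $E$.

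\section{Preliminary results}

By Moreau's theorem \cite{Mo}, the vectors $x^+=Qx\in L$ and $x^-=Qx-x\in L^*$ are orthogonal. The maps $Q$ and $I-Q$ are nonexpansive, and $Q$ is the gradient of $\frac12\|Qx\|^2$. So the derivative of $Q$ is symmetric wherever it exists. We call $x$ \emph{mixed} if $x^+$ and $x^-$ are both nonzero, that is, if $x\notin L\cup(-L^*)$.

The reduction to hyperplanes comes from \cite{NN13}; see also \cite[Theorem 2]{NN}.

\begin{theorem}\label{red}
A closed convex set with nonempty interior is isotone if and only if it is an intersection of closed halfspaces whose boundaries are tangent to it and have unit normals in $N(L)$.
\end{theorem}

The next lemma is also essentially contained in \cite{NN13}.

\begin{lemma}\label{sub}
A subspace $F$ is isotone if and only if $Q(F)\subset F$. Intersections, limits and orthogonal sums of isotone subspaces are isotone. A line through $0$ is isotone if and only if it is spanned by a vector of $L\cap L^*$. If $F$ is isotone, then $L\cap F=P_FL$ is a proper cone in $F$ with dual $L^*\cap F$, and every nonzero $P_Fu$ with $u\in N(L)$ is a multiple of a vector of $N(L\cap F)$.
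\end{lemma}

\begin{proof}
Let $P_FL\subset L$ and $x\in F$. The point $P_FQx\in L$ is no farther from $x$ than $Qx$, so it equals $Qx$. Conversely, let $Q(F)\subset F$, $x\in L$ and $y=P_Fx$. Then $y^-\in F\cap L^*$, so $0\le\ip x{y^-}=\ip y{y^-}=-\|y^-\|^2$, and $y\in L$. The other assertions follow directly from this equivalence and the definition. For the last one, note that $P_Fu$ is normal in $F$ to the isotone subspace $F\cap u^\perp$.
\end{proof}

A unit vector $e\in L$ is a \emph{splitting vector} of $L$ if $\R e$ and $e^\perp$ are both isotone, that is, if $L=\R_+e+(L\cap e^\perp)$. Then $e$ spans an extreme ray and all the other extreme rays lie in $e^\perp$. Hence distinct splitting vectors are orthogonal.

\begin{lemma}\label{split}
Let $F$ and $F^\perp$ be isotone, and let $u\in N$ have nonzero components $u_1\in F$ and $u_2\in F^\perp$. Then $u_1$ is parallel to a splitting vector.
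\end{lemma}

\begin{proof}
Put $H=I-uu^\top$. The map $P_FHP_{F^\perp}HP_F=\|u_2\|^2u_1u_1^\top$ sends $L$ into $L$, so $\R u_1$ is isotone. The powers of $P_FHP_F=P_F-u_1u_1^\top$ converge to the projection onto $F\cap u_1^\perp$. This subspace is therefore isotone, and so is its sum $u_1^\perp$ with $F^\perp$.
\end{proof}

We need two classical facts \cite[Theorems 15.6 and 18.1]{Ma}. A compact set of finite length is the union of a rectifiable and a purely unrectifiable Borel set. By the Besicovitch--Federer theorem, a compact purely unrectifiable set of finite length projects onto almost every line in a set of length zero.

A map is \emph{$\eta$-flat} on a ball of radius $t$ if it differs there from an affine map by at most $\eta t$. The following form of Dorronsoro's theorem \cite{Do} has a short standard proof.

\begin{lemma}\label{flat}
For $n\ge1$ and $T,\eta>0$ there is a number $K_0$ such that every nonexpansive $\Phi:\R^n\to\R^n$ satisfies
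\[\sum_{j\ge0}\big|\{x\in B(0,T):\ \Phi\text{ is not $\eta$-flat on }B(x,2^{-j})\}\big|\le K_0 .\]
\end{lemma}

\begin{proof}
Subtract $\Phi(0)$ and multiply by a fixed cutoff equal to $1$ on $B(0,T+1)$. Let $\Phi_t$ be the convolution of $\Phi$ with a fixed even mollifier at scale $t$, and put
\[g_t(x,\xi)=t^{-1}\big(\Phi(x+t\xi)-\Phi_t(x)-t\,D\Phi_t(x)\xi\big),\qquad\|\xi\|\le1 .\]
The Fourier transform of $g_t(\cdot,\xi)$ is $\hat\Phi(\omega)$ times $O(t^{-1}\min\{t^2\|\omega\|^2,1\})$. By Plancherel's theorem, the sum of $\iint\|g_t\|^2$ over $t=2^{-j}$ is $O(\int\|D\Phi\|^2)$. The functions $g_t(x,\cdot)$ are uniformly Lipschitz. So if one of them exceeds $\eta$ in norm somewhere, its $L^2$ norm is bounded below in terms of $n,T,\eta$. Chebyshev's inequality ends the proof.
\end{proof}

\section{The isotone hyperplanes of a proper cone}

This section contains our main result.

\begin{theorem}\label{main}
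Let $L\subset\R^m$ be a proper cone.
\begin{enumerate}
\item If $L$ is cylindrical, there is a unit vector $a$ such that every $L$-isotone set $D$ with nonempty interior satisfies $D+\R a=D$ and is isotone for the Lorentz cone with axis $a$.
\item If $L$ is not cylindrical, then $N(L)$ is rectifiable and there is a constant $C=C(L)$ such that
\begin{equation}\label{ahl}
n\big(N(L)\cap B(u,R),\delta\big)\le C\,\frac R\delta\qquad(u\in N(L),\ 0<\delta\le R).
\end{equation}
In particular, $N(L)$ has finite length.
\end{enumerate}
\end{theorem}

Item 2 is trivial for $m\le2$. In the next two statements $m\ge3$ and $L$ is not cylindrical. The letters $c$ and $C$ denote positive constants which depend only on $L$ and may change from line to line.

Call an orthonormal pair $(u,h)$ \emph{admissible} if $u\in N$ and $F=u^\perp\cap h^\perp$ is isotone. For such a pair define
\[Z(x)=\ip xh\,Qx-\ip{Qx}h\,x\qquad(x\in u^\perp).\]
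Since $Q(u^\perp)\subset u^\perp$, the values of $Z$ lie in $F$.

\begin{lemma}\label{deg}
There is a constant $T=T(L)$ such that for every admissible pair one can find a convex body $\Omega$ in $u^\perp$, a map $G:\Omega\to u^\perp$ and a linear projection $\Pi$ of $u^\perp$ onto $F$ with these properties:
\begin{enumerate}
\item $|\Omega|\ge c$, and every $x\in\Omega$ is mixed and satisfies $\|x\|\le T$ and $|\ip xh|\ge c$;
\item $G$ is $C$-Lipschitz and $G(\Omega)\supset\Omega$;
\item $|\ip{\Pi G(x)}f|\le C\,|\ip{Z(x)}f|$ for all $x\in\Omega$ and $f\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The interiors of $L$ and $L^*$ meet, since a vector separating them would lie in $L^*\cap(-L)=\{0\}$. Fix $a$ in both. Then $\ip xa\ge c\|x\|$ on $L\cup L^*$. Fix also a basis of $\R^m$ contained in $N$. By the compactness of the set of orthonormal pairs, it has members $b_1,\dots,b_{m-2}$ with $|\det(u,h,b_1,\dots,b_{m-2})|\ge c$.

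Let $e_0$ span the line orthogonal to $u$ and all the $b_j$. For $1\le i\le m-2$, let $e_i$ span the line in $F$ orthogonal to all $b_j$ with $j\ne i$. These lines are isotone, so we may take $e_i\in L\cap L^*$ with $\ip{e_i}a=1$ for $0\le i\le m-2$. The $e_i$ have norms between $c$ and $C$, they span a parallelepiped of volume at least $c$ in $u^\perp$, and $|\ip{e_0}h|\ge c$. Let $\Delta$ be the simplex with vertices $e_1,\dots,e_{m-2}$, and put
\[\Omega=\{sy-te_0:\ y\in\Delta,\ s,t\in[1,1+\sigma]\}.\]
For $x\in\Omega$ we have $|\ip xh|\ge c$, and hence $\ip{x^+}a+\ip{x^-}a\ge c\|x\|\ge3\sigma$ if $\sigma=\sigma(L)\in(0,1]$ is small. Since $\ip{x^+}a-\ip{x^-}a=s-t$, both $\ip{x^+}a$ and $\ip{x^-}a$ are at least $\sigma$. This gives item 1.

The nonexpansive maps $Q$ and $I-Q$ preserve $u^\perp$ and $F$, so they do not increase the distance $|\ip xh|$ from $F$. Thus $\lambda=\ip{Qx}h/\ip xh$ lies in $[0,1]$, and
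\[z(x):=\frac{Z(x)}{\ip xh}=(1-\lambda)x^++\lambda x^-\]
satisfies $\ip{z(x)}a\ge\sigma$. For $x=sy-te_0$ define
\[G(x)=s\,\frac{z(x)}{\ip{z(x)}a}-te_0 ,\]
and let $\Pi$ be the projection along $e_0$. Item 3 and the Lipschitz bound are now clear.

Fix $s$ and $t$. The map $y\mapsto z(x)/\ip{z(x)}a$ sends $\Delta$ continuously into its affine hull. If $y$ lies in the facet $\Delta\cap b_i^\perp$, then $x$, $Qx$ and $z(x)$ lie in $b_i^\perp$. So the linear homotopy from this map to the identity keeps the boundary of $\Delta$ off the relative interior of $\Delta$. By the homotopy invariance of the degree, the image contains $\Delta$. (For $m=3$ the affine hull is a point.) Hence $G(\Omega)\supset\Omega$.
\end{proof}

For $E\subset N$ let $V(E,\delta)$ be the volume of the set
\[\{x\in\R^m:\ \|x\|\le T+1,\ |\ip xv|\le\delta\text{ for some }v\in E\}.\]

\begin{proposition}\label{key}
There are $\eta\in(0,1)$, an integer $k\ge1$ and $M>0$, depending only on $L$, with the following property. If $E\subset N$ has diameter at most $\eta$, $0<\delta\le1$, and $n(E,2^k\delta)\le2^{1-k}n(E,\delta)$, then
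\[\delta\,n(E,\delta)\le M\,V(E,\delta).\]
\end{proposition}

\begin{proof}
We take $\eta$ small in terms of $L$. The constants $c,C$ below do not depend on $\eta$. Let $K_0$ be given by Lemma \ref{flat} for $m-1$, $T$ and $\eta$, and fix an integer $J\ge3K_0/\eta$. The numbers $k$ and $M$ are chosen in Steps 1 and 2. Let $S\subset E$ be $\delta$-separated with $n=n(E,\delta)$ points, and suppose that $\delta n>MV(E,\delta)$.

\emph{Step 1. Most points have neighbours at many scales.}
In a $\delta$-separated set, call $j\ge0$ a \emph{scale} of the point $u$ if the set has a point $u'$ with $2^j\delta\le\|u-u'\|<2^{j+1}\delta$. A finite set in which every point has fewer than $J$ scales has at most $A^J$ points, where $A=A(m)$. Indeed, if its diameter is $\tau>0$, every point has another at distance at least $\tau/2$. The set splits into $A$ parts of diameter less than $\tau/4$. Within its own part each point loses a scale, and induction on $J$ applies.

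By hypothesis, $S$ is covered by at most $2^{1-k}n$ open balls of radius $2^k\delta$. Hence at most $2^{1-k}A^Jn$ points of $S$ have fewer than $J$ scales $j\le k$. Choose $k$ so that $2^{1-k}A^J\le1/4$.

\emph{Step 2. Most hyperplanes are nearly covered by others.}
Let $M_0$ bound the size of a $\delta$-separated subset of a ball of radius $2^{k+1}\delta/\eta$. For $u\in S$, let $X_u$ be the set of $x\in u^\perp\cap B(0,T)$ for which at most $M_0$ points $v\in S$ satisfy $|\ip xv|\le\delta$. The sets $X_u+[-\delta/2,\delta/2]u$ lie in the set measured by $V(E,\delta)$. If $y$ belongs to those with indices $u_1,\dots,u_l$, then its projection $x\in X_{u_1}$ satisfies $|\ip x{u_i}|\le\delta$ for every $i$, so $l\le M_0$. Therefore
\[\delta\sum_{u\in S}|X_u|\le M_0V(E,\delta)<\frac{M_0}M\,\delta n .\]
With $M=2M_0/\eta$, more than half of the points have $|X_u|\le\eta$.

Fix such a point $u$ which also has $J$ scales $j\le k$, realized by $u_1,\dots,u_J\in S$. For $x\in u^\perp\cap B(0,T)$ outside $X_u$, let $v=v(x)$ be the first point of $S$, in a fixed enumeration, with
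\[|\ip xv|\le\delta,\qquad\|v-u\|>2^{k+1}\delta/\eta .\]

\emph{Step 3. The choice of a neighbour.}
Write $u_i$ and $v(x)$ as positive multiples of $u+\rho_ih_i$ and $u+rd$, where $h_i,d\in u^\perp$ are unit vectors and $\rho_i,r>0$. Here $r$ and $d$ depend on $x$. As $\eta$ is small, $\|u_i-u\|\le\rho_i\le2\|u_i-u\|$, and likewise for $r$ and $v$. So $\theta_i=\rho_i/r$ satisfies
\begin{equation}\label{small}
\theta_i\le2\eta,\qquad r\le2\eta,\qquad|\ip xd|\le2\delta/r\le2\theta_i .
\end{equation}
Put $\Lambda=2T+4$, and let $t_i(x)\le1$ be the power of two in $[\Lambda\theta_i,2\Lambda\theta_i)$. For a given $x$, each value of $t_i(x)$ occurs for at most three indices $i$. Apply Lemma \ref{flat} to the restriction of $Q$ to $u^\perp$. For some $i$, the points $x$ such that this restriction is not $\eta$-flat on $B(x,t_i(x))$ form a set of measure at most $3K_0/J\le\eta$.

Fix this $i$ and write $h,\rho,\theta,t$ for $h_i,\rho_i,\theta_i,t_i$. The pair $(u,h)$ is admissible, because $F=u^\perp\cap u_i^\perp$. Take $\Omega$, $G$ and $\Pi$ from Lemma \ref{deg}. Call a point of $\Omega$ \emph{good} if it lies neither in $X_u$ nor in the exceptional set just found. The other points of $\Omega$ have measure at most $2\eta$.

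\emph{Step 4. The map $G$ flattens a ball around each good point.}
Let $x_0$ be good, with associated $v,r,d,\theta,t$, and let $B=B(x_0,t)\cap u^\perp$. We claim that
\begin{equation}\label{crush}
|G(B\cap\Omega)|\le C\eta\,|B| .
\end{equation}
Put $f=P_Fd$, $d'=d-\theta h$ and $\psi=\ip Zf$. Since $Z$ has values in $F$, we also have $\psi=\ip Zd=\ip Z{d'}$.

The subspace $u^\perp\cap d^\perp=u^\perp\cap v^\perp$ is preserved by $Q$, so
\begin{equation}\label{one}
\psi=0\quad\text{on }B\cap d^\perp .
\end{equation}
The subspace $Y=u_i^\perp\cap v^\perp$ is also preserved by $Q$. It is the orthogonal complement of $u+\rho h$ and $d'$, which are within $2\eta$ of the orthonormal vectors $u$ and $d$. A point $x\in B\cap d'^\perp$ has $|\ip x{u+\rho h}|\le C\rho$, so it is within $C\rho$ of $Y$. Then $Qx$ is also within $C\rho$ of $Y$, and $|\ip{Qx}{d'}|\le C\rho$. As $\rho=r\theta\le2\eta t$, we get
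\begin{equation}\label{two}
|\psi|\le C\eta t\quad\text{on }B\cap d'^\perp .
\end{equation}

The expression $Z(x)$ is bilinear in $x$ and $Qx$, the map $Q$ is $\eta$-flat on $B$, and $t\le C\eta$. Hence $\psi$ differs on $B$ from an affine function $\ell$ by at most $C(\eta t+t^2)\le C\eta t$. By \eqref{small}, $B\cap d^\perp$ is a disc of radius at least $t/2$. So \eqref{one} bounds the derivatives of $\ell$ along $d^\perp$ by $C\eta$. The point $x_1$ of $d'^\perp$ nearest to $x_0$ lies in $B$, because $\|x_1-x_0\|\le2(2+T)\theta\le t$. Its distance from $d^\perp$ is $\theta|\ip{x_1}h|\ge ct$. So \eqref{two} bounds the derivative of $\ell$ along $d$ by $C\eta$ too. Consequently $|\psi|\le C\eta t$ on all of $B$.

Write $d=f+\kappa h$. From $c|\kappa|-T\|f\|\le|\ip{x_0}d|\le4\eta$ and $\kappa^2+\|f\|^2=1$ we obtain $\|f\|\ge c$. The functional $\ip{\Pi\,\cdot}f$ has norm at least $\|f\|$. By Lemma \ref{deg}, the set $G(B\cap\Omega)$ therefore has diameter at most $Ct$ and lies in a slab of width $C\eta t$. This proves \eqref{crush}.

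\emph{Step 5. Conclusion.}
By Vitali's covering lemma, countably many of the balls $B$ cover the good points, while the concentric balls of one fifth of the radius are disjoint. Their total volume is at most $C$. Using \eqref{crush} on these balls and the Lipschitz bound on the rest of $\Omega$, we get
\[c\le|\Omega|\le|G(\Omega)|\le C\eta .\]
This is false for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In item 1 take $a\perp N$. By Theorem \ref{red}, $D=D_0+\R a$ with $D_0\subset a^\perp$. Thus $P_D(y+ta)=P_{D_0}y+ta$ for $y\perp a$. This map preserves the Lorentz order because $P_{D_0}$ is nonexpansive.

For item 2, let $E\subset N$ have diameter at most $\eta$ and put $\alpha(\delta)=\delta\,n(E,\delta)$. Proposition \ref{key} says that, for each $\delta\le1$,
\begin{equation}\label{alt}
\alpha(\delta)\le MV(E,\delta)\qquad\text{or}\qquad\alpha(\delta)<\tfrac12\alpha(2^k\delta).
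\end{equation}
Take first $E=N\cap B(u,R)$ with $R\le\eta/2$. For $\delta\le2R$ we have $V(E,\delta)\le CR$, and for $2R<\delta\le2^{k+1}R$ we have $\alpha(\delta)=\delta\le2^{k+1}R$. Iterating \eqref{alt} gives \eqref{ahl}. Larger radii follow by covering $N$ with finitely many small balls. In particular, $\len(N)<\infty$.

Suppose that $N$ is not rectifiable. Then it contains a compact purely unrectifiable set $E$ of positive length and diameter at most $\eta$. After a rotation, the points of $E$ are multiples of $(p,1)$, where $p$ runs over a compact purely unrectifiable set $E'\subset\R^{m-1}$ of finite length. The point $(\xi,\tau)$ is orthogonal to $(p,1)$ when $-\tau=\ip\xi p$. By the theorems of Besicovitch--Federer and Fubini, the union of the hyperplanes $v^\perp$, $v\in E$, is null. Hence $V(E,\delta)\to0$ as $\delta\to0$. On the other hand, $\liminf_{\delta\to0}\alpha(\delta)\ge\len(E)/2>0$. So the second alternative in \eqref{alt} holds for all small $\delta$. This forces $\liminf_{\delta\to0}\alpha(\delta)=0$, a contradiction.
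\end{proof}

\begin{corollary}\label{cones}
If a proper cone $K$ is $L$-isotone for some proper cone $L$, then the unit vectors on the extreme rays of $K^*$ form a rectifiable set of finite length.
\end{corollary}

\begin{proof}
As $K$ contains no line, $L$ is not cylindrical. By Theorem \ref{red}, the pointed cone $K^*$ is generated by the compact set $K^*\cap N(L)$. This set therefore contains all its unit extreme vectors.
\end{proof}

The condition in Corollary \ref{cones} does not depend on the scalar product. It excludes every smooth proper cone in dimension $m\ge4$; self-dual, smooth, strictly convex cones were excluded for $m\ge3$ in \cite[Proposition 1]{NN}. It also excludes the cones of positive semidefinite matrices of order at least three.

The size of a class of convex bodies is usually measured by its \emph{$\varepsilon$-entropy}, the logarithm of the least size of an $\varepsilon$-net in the Hausdorff metric. For all the convex bodies in a ball it has the order $\varepsilon^{-(m-1)/2}$ \cite{Br}. For isotone bodies we get an exponent independent of $m$, which we do not claim to be optimal.

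\begin{corollary}
For a proper cone $L$ and $R\ge1$, the class of $L$-isotone sets $D$ with $B(0,1)\subset D\subset B(0,R)$ has $\varepsilon$-entropy at most $C(L,R)/\varepsilon$ for $0<\varepsilon\le1$.
\end{corollary}

\begin{proof}
If the class is not empty, $L$ is not cylindrical. If the support functions of two members differ by at most $\varepsilon/R$ on $N$, then by Theorem \ref{red} each lies in $1+\varepsilon/R$ times the other. So their distance is at most $\varepsilon$. The support functions are $R$-Lipschitz. For $j=0,1,\dots$, round them to multiples of $2^{-j}$ on a $2^{-j}$-net of $N$ with at most $C2^j$ points. Given the data of level $j-1$, each value of level $j$ has at most $CR$ possibilities. Stopping when $2^{-j}$ is a small multiple of $\varepsilon/R^2$ gives the bound.
\end{proof}

\section{The case of many isotone hyperplanes through each point}

An isotone hyperplane $u^\perp$ containing $x$ also contains $x^+$ and $x^-$. Hence
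\begin{equation}\label{rank}
\dim\spa\big(N(L)\cap x^\perp\big)\le m-2\qquad\text{for every mixed }x .
\end{equation}

\begin{theorem}\label{point}
For a proper cone $L\subset\R^m$ with $m\ge4$, the following are equivalent:
\begin{enumerate}
\item equality holds in \eqref{rank} for every mixed $x$;
\item equality holds in \eqref{rank} for almost every mixed $x$;
\item $L$ is an orthant or a circular cone.
\end{enumerate}
\end{theorem}

\begin{proof}
For a circular cone, $N$ contains all the unit vectors orthogonal to the axis. For $\R^m_+$, it consists of the unit vectors with $u^iu^j\le0$ whenever $i\ne j$. If $x$ has $p\ge1$ positive and $q\ge1$ negative coordinates, these provide $(p-1)+(q-1)+(m-p-q)$ independent vectors orthogonal to $x$. So item 3 implies item 1, which implies item 2. Assume now item 2.

Suppose first that $L$ is cylindrical, and take $a\ne0$ orthogonal to $N$. For almost every mixed $x$, the isotone hyperplanes containing $0$ and $x$ intersect in $\spa\{x,Qx\}$, so this plane contains $a$. Thus $Qx\in\spa\{x,a\}$ for almost every $x\in\R^m$. It follows that $\|Qx\|^2$ is invariant under the rotations fixing $a$. So are its zero set $-L^*$ and the cone $L$, which is therefore circular. From now on $L$ is not cylindrical.

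By Theorem \ref{main}, countably many regular $C^1$ arcs of the sphere cover $N$ up to a set $N_0$ of length zero. Let $X_0$ consist of the points where $Q$ is not differentiable, the points orthogonal to a vector of $N_0$, and the points orthogonal to both $w(s)$ and $w'(s)$ for one of the arcs $w$ and some $s$. The set $X_0$ is null. For its third part, write $w(s)$ locally as a multiple of $(p(s),1)$ and apply Sard's theorem to the functions $s\mapsto\ip\xi{p(s)}$.

\emph{Step 1.} Let $X$ be the set of mixed $x$ for which some $u\in N\cap x^\perp$ is orthogonal to all $v\in N\cap x^\perp$ other than $\pm u$. We show that $X$ is not null.

Suppose that it is. Item 2 forces $\len(N)>0$, so one of the arcs $w$ meets $N$ in positive length. The hyperplanes $w(s)^\perp$ form a $C^1$ foliation near each of their points $x$ with $\ip x{w'(s)}\ne0$. By Fubini's theorem there is a non-isolated point $u$ of $N$ such that $X\cup X_0$ meets $u^\perp$ in a null subset of $u^\perp$. Take vectors of $N$ parallel to $u+\rho_jh_j$, with unit vectors $h_j\perp u$, $\rho_j\downarrow0$ and $h_j\to h$. The pair $(u,h)$ is admissible by Lemma \ref{sub}. Take $\Omega$, $G$ and $\Pi$ from Lemma \ref{deg}.

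For almost every $x\in\Omega$ the derivative $A=DQ(x)$ exists, and there is $v\in N\cap x^\perp$ with $v\ne\pm u$ and $\ip uv\ne0$. The symmetric map $A$ preserves $u^\perp$ and $v^\perp$, so $u$ and $v$ are eigenvectors. As they are not orthogonal, they have the same eigenvalue $\lambda$. The point $x_j=x-\rho_j\ip x{h_j}u$ is orthogonal to $u+\rho_jh_j$, hence so is $Qx_j$. Dividing this relation by $\rho_j$ and passing to the limit gives
\[\ip{Qx}h=\lambda\ip xh .\]
Put $d=P_{u^\perp}v$. Then $Ad=\lambda d$ and $\ip xd=\ip{Qx}d=0$. So the function $\ip Zd$ vanishes at $x$, and its gradient there is $\ip xhAd-\ip{Qx}hd=0$. The vector $f=P_Fd$ is nonzero because $\ip xh\ne0$. By Lemma \ref{deg}, the function $\ip{\Pi G}f$ has derivative zero at $x$. Thus the Jacobian of $G$ vanishes almost everywhere, and $|G(\Omega)|=0$. This contradicts $G(\Omega)\supset\Omega$.

\emph{Step 2.} We find a plane $W$ such that $W$ and $W^\perp$ are isotone.

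For almost every $x\in X\setminus X_0$ there are arcs $w_0,\dots,w_{m-3}$ and parameters $s=(s_0,\dots,s_{m-3})$ with $\ip x{w_i(s_i)}=0$ and $\ip x{w_i'(s_i)}\ne0$, such that
\begin{equation}\label{sig}
\begin{gathered}
w_i(s_i)\in N\ \ (i\ge0),\qquad\ip{w_0(s_0)}{w_i(s_i)}=0\ \ (i\ge1),\\
U:=\spa\{w_1(s_1),\dots,w_{m-3}(s_{m-3}),w_1'(s_1)\}\text{ has dimension }m-2 .
\end{gathered}
\end{equation}
Here we use $m\ge4$ and $w_1'(s_1)\notin x^\perp$. The equations $\ip x{w_i(s_i)}=0$ define $s$ locally as a $C^1$ function of $x$. It is a submersion, since the gradient of $s_i$ is a nonzero multiple of $w_i(s_i)$. Countably many such local functions suffice. By Step 1, for some choice of arcs the set $\Sigma_0$ of all $s$ satisfying \eqref{sig} has positive measure in $\R^{m-2}$.

By Fubini's theorem, choose sets $\Sigma_0\supset\Sigma_1\supset\Sigma_2\supset\Sigma_3$ of positive measure such that each point of $\Sigma_{l+1}$ is an accumulation point of $\Sigma_l$ along every coordinate direction. Differentiation gives $\ip{w_0'}{w_i}=\ip{w_0}{w_i'}=0$ on $\Sigma_1$ for $i\ge1$, and then $\ip{w_0'}{w_1'}=0$ on $\Sigma_2$. So on $\Sigma_2$ the plane $W=\spa\{w_0,w_0'\}$ equals $U^\perp$. Note that $W$ depends only on $s_0$, and $U$ only on the other coordinates. Start from a point of $\Sigma_3$. Varying $s_0$ within $\Sigma_2$ shows that $W$ is spanned by vectors of $N$. Varying $s_1$ shows the same for $U$. By Lemma \ref{sub}, both subspaces are isotone.

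\emph{Step 3.} Decompose $\R^m$ into an orthogonal sum of as many nonzero isotone subspaces as possible. By Step 2 there are at least two. Suppose that one of them, $F_1$, has dimension at least two. By maximality and Lemma \ref{split}, $N\subset F_1\cup F_1^\perp$. Consider $x=x_1+x_2$ with $x_1\in F_1$ mixed and $0\ne x_2\in F_1^\perp$. These points are mixed and form a nonempty open set. Each vector of $N\cap x^\perp$ is orthogonal to the three independent vectors $x_1^+$, $x_1^-$ and $x_2$, which contradicts item 2. So all the summands are lines, and $L$ is an orthant.
\end{proof}

\begin{remark}
The hypothesis $m\ge4$ is needed. If $L=L^*\subset\R^3$ and $x$ is mixed, then $\spa\{x^+,x^-\}$ is isotone by Lemma \ref{sub}. So every self-dual cone in $\R^3$ satisfies item 1.
\end{remark}

\section{The case of polyhedral $L$}

We begin with a fact of spherical geometry. It is dual to a case of the spherical Blaschke--Lebesgue theorem of Leichtweiss \cite{Le}. We include a proof, modelled on the classical three-point argument, because we need the case of equality.

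\begin{lemma}\label{per}
A convex spherical polygon of diameter at most $\pi/2$ has perimeter at most $3\pi/2$, with equality only for an octant.
\end{lemma}

\begin{proof}
Let $R<\pi/2$ be the radius of the smallest cap containing the polygon. The perimeter is monotone on convex sets, so for $R\le\pi/4$ it is at most $\sqrt2\,\pi<3\pi/2$. Let $R>\pi/4$, and define acute angles by $\cos\beta=\cot^2R$ and $\cos\gamma=\cot R$. The polygon touches the bounding circle in three points $p_i$ whose central angles add up to $2\pi$. Since $\ip{p_i}{p_j}\ge0$, each of these angles is at most $\pi-\beta$. Hence each is at least $2\beta$, and $\beta\le\pi/3$.

The polygon lies in the three hemispheres $\ip x{p_i}\ge0$. They cut from the circle non-overlapping arcs of central angle $2\beta$, and replace them by chords of length $2\gamma$. So the perimeter is at most $g(R)=(2\pi-6\beta)\sin R+6\gamma$. Using $\sin\gamma=\sin R\sin\beta$, we find
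\[g'(R)=(2\pi-6\beta)\cos R+\frac{6(1-\sin2R)}{\sin^3R\,\sin\beta}>0 .\]
The largest value is $3\pi/2$, taken when $\beta=\pi/3$. In that case the $p_i$ are orthonormal and the polygon is their octant.
\end{proof}

Call a two-dimensional subspace $W$ \emph{rich} if $N\cap W$ is infinite. Put $L_0=L\cap L^*$. Any two vectors of $L_0$ have a nonnegative scalar product. If $L_0$ contains an orthant $O$ of $\R^m$, then $O\subset L\subset O^*=O$, so $L=O$.

\begin{lemma}\label{rich}
Let $L$ be polyhedral and $m\ge3$.
\begin{enumerate}
\item Each rich plane is spanned by a two-dimensional face of $L$, and the rich planes cover all but finitely many points of $N$.
\item If $W$ is rich, then $W^\perp$ is isotone, and so is the line $W\cap u^\perp$ for all but finitely many $u\in N\cap W$.
\item If $W\ne W'$ are rich, then either $W'\subset W^\perp$, or $W'\subset W+\R e$ for a splitting vector $e$ of $L\cap W^\perp$. In particular, $W$ and $W'$ are orthogonal or meet in a line.
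\end{enumerate}
\end{lemma}

\begin{proof}
Let $u\in N$. The extreme rays of $L\cap u^\perp$ span $u^\perp$. Each is either an extreme ray of $L$ or the section of a two-dimensional face $\Gamma$ having points strictly on both sides of $u^\perp$. In the second case, for $x\in\Gamma$ and $y\in L^*\cap\Gamma^\perp$,
\[0\le\ip{P_{u^\perp}x}y=-\ip xu\ip uy .\]
As $\ip xu$ takes both signs, $\ip uy=0$. These $y$ span $\Gamma^\perp$, so $u\in\spa\Gamma$. Only finitely many hyperplanes are spanned by extreme rays of $L$, and item 1 follows.

Let $W=\spa\Gamma$ be rich. Then $W^\perp$ is an intersection of isotone hyperplanes. Discard the finitely many $u\in N\cap W$ which lie in the span of another two-dimensional face, or are orthogonal to an extreme ray of $L$ not contained in $W^\perp$. For the remaining $u$, the cone $L\cap u^\perp=P_{u^\perp}L$ is the orthogonal sum of the ray $\Gamma\cap u^\perp$ and $L\cap W^\perp$. This proves item 2.

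If $W'\not\subset W^\perp$, then infinitely many $v\in N\cap W'$ lie outside $W\cup W^\perp$. For such a $v$, choose $u$ as in item 2 so that $v$ is not orthogonal to $W\cap u^\perp$. Apply Lemma \ref{split} in $u^\perp$ to the cone $L\cap u^\perp$, the subspace $W^\perp$ and the normalization of $P_{u^\perp}v$. It shows that $P_{W^\perp}v$ is parallel to a splitting vector $e$ of $L\cap W^\perp$. Two independent vectors $v$ share the same $e$, which proves item 3.
\end{proof}

\begin{theorem}\label{poly}
Every polyhedral proper cone $L\subset\R^m$ satisfies
\[\len(N(L))\le\pi\binom m2 ,\]
with equality if and only if $L$ is an orthant.
\end{theorem}

\begin{proof}
For $\R^m_+$ each coordinate plane contributes two quarter circles, so equality holds. We prove the rest by induction on $m$. The case $m=1$ is trivial. For $m=2$, Lemma \ref{sub} shows that $\len(N)$ is twice the angle of $L_0$, and the assertion follows.

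Let $m\ge3$. If $W$ is rich, then by Lemmas \ref{sub} and \ref{rich} the cone $L_0\cap W$ is a two-dimensional face of $L_0$, and $\len(N\cap W)$ is at most twice its angle. So
\begin{equation}\label{w}
\len(N\cap W)\le\pi ,
\end{equation}
with equality only if $L_0\cap W$ is a quadrant. Let $H$ be a three-dimensional subspace containing at least two rich planes. The rich planes in $H$ are spanned by distinct facets of the three-dimensional cone $L_0\cap H$. By Lemma \ref{per},
\begin{equation}\label{v}
\sum_{W\subset H}\len(N\cap W)\le3\pi ,
\end{equation}
with equality only if $L_0\cap H$ is an octant. This settles the case $m=3$.

Let $m\ge4$. We may assume that there is a rich plane $W$. Let $e_1,\dots,e_k$, $k\le m-2$, be the splitting vectors of $L'=L\cap W^\perp$, and put $H_i=W+\R e_i$. By induction, the rich planes inside $W^\perp$ contribute at most $\len(N(L'))\le\pi\binom{m-2}2$. The others are $W$ and planes inside the $H_i$. We must show that they contribute at most $(2m-3)\pi$.

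If at most one $H_i$ contains a rich plane other than $W$, then \eqref{w} and \eqref{v} bound their contribution by $3\pi<(2m-3)\pi$. Otherwise, fix $i$ and take a rich plane $W''\ne W$ in some $H_j$ with $j\ne i$. Write $W''\cap W=\R p$. A rich plane $W'\ne W$ in $H_i$ either meets $W''$ in a line or is orthogonal to it. In the first case $W'$ contains $p$, since $H_i\cap H_j=W$. In the second case $W'=H_i\cap p^\perp$. At most two facet planes of a three-dimensional proper cone contain a given line, and for $L_0\cap H_i$ and $\R p$ one of them is $W$. So $H_i$ contains at most two rich planes besides $W$. In total there are at most $2k+1\le2m-3$ planes, and \eqref{w} gives the required bound.

In the case of equality, $L'$ is an orthant of $W^\perp$ and $L_0\cap W$ is a quadrant. By Lemma \ref{sub}, $L'\subset L_0$. So $L_0$ contains an orthant of $\R^m$, and $L$ is that orthant.
\end{proof}

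\end{document}
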